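# On the iteration bound for objective-driven piecewise linear refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the method of Contardo and Ngueveu for minimizing a sum of univariate functions of bounded variables by successive piecewise linear relaxations. We give a short proof, based on one monotone quantity, of their bound $\lceil\log_2(\epsilon_0/\epsilon)\rceil\sum_i\lceil(u_i-l_i)/\delta\rceil$ for both of their tightening rules. The proof assumes that the functions have a common sign and that each refinement replaces all the pieces meeting a grid cell around the current solution, a choice that the method allows but does not impose. The bound counts the iterations that refine, and outside boundary cases it also covers the final one. Explicit examples show that the bound is false if either assumption is dropped. For functions of a common sign we also prove finite convergence for every allowed choice of pieces.

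## 1 Introduction

We consider the separable program

$$z^*=\min\Big\{z(x)=\sum_{i=1}^n f_i(x_i) : x\in X\Big\},\tag{1}$$

where $X\subseteq\prod_i[l_i,u_i]$ is a nonempty set described by bounds, linear constraints and integrality requirements. Contardo and Ngueveu (2025) approximate (1) to a relative tolerance $\epsilon>0$ by solving a sequence of mixed-integer linear programs (MILPs). They start from piecewise linear relaxations of tolerance $\epsilon_0\ge\epsilon$ and tighten them near the current solution, on intervals of length at least $\delta>0$. Their main result, Proposition 1, states that a solution of the required quality is found within

$$N(\epsilon)=KM,\qquad K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad M=\sum_{i=1}^n m_i,\qquad m_i=\Big\lceil\frac{u_i-l_i}{\delta}\Big\rceil\tag{2}$$

iterations.

Their argument follows the refined intervals, which move and overlap, and combines two counts of how often a region is tightened again. We replace it with a single observation about $M$ fixed cells: each refinement halves the worst tolerance on a cell where that tolerance still exceeds $\epsilon$. No two refined intervals need to be compared.

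We do not prove the statement in its unrestricted form, because that form is false. We keep the constant (2), both tightening rules and the class of feasible sets, and we add no regularity assumption. Three qualifications are made, and Section 5 shows that none can simply be deleted.

- *Choice of pieces.* A refinement must replace all the pieces that meet a cell containing the current solution. This may take more pieces than are needed to reach length $\delta$. Without this rule we still prove finite convergence.
- *Signs.* The functions $f_i$ are all nonnegative or all nonpositive. The source assumes nonnegativity when it introduces relative tolerances in its Section 3, but does not repeat this in its proposition.
- *Last iteration.* The bound counts the iterations that refine. It also covers the iteration that returns the solution when $K\ge2$ and some $m_i\ge2$.

Section 2 discusses earlier work and Section 3 recalls the method. Section 4 contains the convergence proofs, Section 5 gives the counterexamples, and Section 6 concludes.

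## 2 Related works

The method, the constant (2) and the idea of counting halvings of the tolerance are due to Contardo and Ngueveu (2025). Their relaxations are built by the greedy algorithm of Codsi et al. (2025), implemented in `LinA.jl`. A journal version has since appeared (Contardo and Ngueveu, 2026). We have seen neither its full text nor the authors' code, and our comments refer to the 2025 preprint. We know of no other proof of the bound.

Burlacu et al. (2020) prove finite convergence for MILP relaxations that are refined by subdividing simplices. For Lipschitz nonlinearities, Grübel et al. (2022, Theorem 3.7) count the nodes of a tree of nested boxes and sum over the nonlinear functions. We sum over the functions in the same way. Their tree count does not carry over directly, since here a refinement may erase old breakpoints. Covering and packing arguments are standard in Lipschitz optimization (see, for instance, Göß et al., 2024, Section 4), and our fixed cells are a device of that kind. The proof of our Proposition 3 is an instance of the multiset ordering of Dershowitz and Manna (1979). None of these results is used as a lemma.

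## 3 The method in a nutshell

We take $l_i<u_i$, since a fixed variable contributes a constant that needs no approximation. A *piece* for $f_i$ consists of an interval $I$, an affine function $g$ and a *tolerance* $r$ such that

$$0\le f_i(t)-g(t)\le r\,|f_i(t)|\qquad(t\in I).\tag{3}$$

A piece *contains* a point, or *meets* a set, if its interval does. Given an interval and a tolerance, `LinA.jl` covers the interval with finitely many consecutive pieces of that tolerance. It works from left to right and makes each piece as long as possible. As in the source, calls to this routine and to the MILP solver are assumed to return exact answers. The regularity assumptions on the $f_i$ concern only these calls.

Initially, each $[l_i,u_i]$ is covered with pieces of tolerance $\epsilon_0$. Let $f_i^l(t)$ be the least value at $t$ of a current piece containing $t$, and let $z^l(x)=\sum_i f_i^l(x_i)$. Iteration $\kappa=1,2,\dots$ has three steps.

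1. Find any minimizer $x^*$ of $z^l$ over $X$.
2. If $z(x^*)-z^l(x^*)\le\epsilon|z(x^*)|$, return $x^*$.
3. For each $i$ such that
$$f_i(x_i^*)-f_i^l(x_i^*)>\epsilon\,|f_i(x_i^*)|,\tag{4}$$
choose a *block* $\Delta_i$ of consecutive pieces. It must include all pieces containing $x_i^*$, and span either a length of at least $\delta$ or the whole domain. Replace it with pieces of tolerance $\epsilon'$ covering the same interval.

Under *conservative tightening*, $\epsilon'$ is half the least tolerance in $\Delta_i$. Under *aggressive tightening*, $\epsilon'=\epsilon_0/2^\kappa$, while all older tolerances are at least $\epsilon_0/2^{\kappa-1}$. In both cases,

$$\epsilon'\le r/2\quad\text{for the tolerance } r \text{ of every piece in }\Delta_i.\tag{5}$$

## 4 Convergence of the method

### 4.1 The iteration bound

Cut each $[l_i,u_i]$ into $m_i$ closed intervals of equal length, called *cells*. We consider the following rule for Step 3.

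**Cell rule.** For some cell $C$ containing $x_i^*$, the block $\Delta_i$ includes every piece that meets $C$.

Cells have length at most $\delta$. The rule therefore holds, for example, if $\Delta_i$ consists of all pieces within distance $\delta$ of $x_i^*$.

**Proposition 1.** *Suppose that the $f_i$ are all nonnegative or all nonpositive, and that the cell rule is followed. With either tightening rule, at most $N(\epsilon)$ iterations reach Step 3, after which the method returns $x^*\in X$ with $z(x^*)-z^*\le\epsilon|z(x^*)|$.*

*Proof.* Since $z^l\le z$, we have $z^l(x^*)\le z^*$, so a returned point has the stated quality. If (4) fails for every $i$, then
$$z(x^*)-z^l(x^*)\le\epsilon\sum_i|f_i(x_i^*)|=\epsilon|z(x^*)|$$
and the method returns. Hence each iteration that reaches Step 3 refines some block. Charge the iteration to the cell of one such block.

Let $r(C)$ be the largest tolerance of a piece meeting $C$. It starts at $\epsilon_0$ and never increases, by (5). When $C$ is charged, (3) and (4) give $r(C)>\epsilon$. All pieces meeting $C$ are then replaced, so $r(C)$ is at least halved, again by (5). Since $\epsilon_0/2^K\le\epsilon$, each of the $M$ cells is charged at most $K$ times. □

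### 4.2 Two complements

Proposition 1 allows $N(\epsilon)+1$ MILPs in total. The same charging removes the extra one outside boundary cases. For aggressive tightening it also turns the product $KM$ into a sum.

**Proposition 2.** *Under the assumptions of Proposition 1, the number of iterations, including the last, is at most*

*(a) $N(\epsilon)$, with either tightening rule, if $K\ge2$ and some $m_i\ge2$;*

*(b) $K+M$, with aggressive tightening.*

*Proof.* A cell that is charged for a refinement with $\epsilon'\le\epsilon$ is never charged again.

(a) Take two adjacent cells with common endpoint $c$. Each charge to either cell replaces all pieces containing $c$, and the largest tolerance at $c$ never increases. By (5), the $j$-th such charge has $\epsilon'\le\epsilon_0/2^j$. The two cells thus receive at most $(K-1)+2\le2K-1$ charges together, so there are at most $KM-1$ charges in all.

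(b) If $K=0$ there is only one iteration. Otherwise $\epsilon'\le\epsilon$ from iteration $K$ onward, so there are at most $(K-1)+M$ charges. □

Finite convergence does not depend on the cell rule.

**Proposition 3.** *Suppose that the $f_i$ are all nonnegative or all nonpositive. With either tightening rule and any choice of blocks, the method returns, after finitely many iterations, a point $x^*\in X$ with $z(x^*)-z^*\le\epsilon|z(x^*)|$.*

*Proof.* As before, a returned point has the stated quality, and every other iteration refines a block. All tolerances have the form $\epsilon_0/2^j$ with $j\ge0$ an integer. Let $p_j$ be the number of pieces of that tolerance, over all the functions. By (3) and (4), the largest tolerance in a refined block is $\epsilon_0/2^j$ for some $j<K$. By (5), the refinement decreases $p_j$ and leaves $p_0,\dots,p_{j-1}$ unchanged. Thus $(p_0,\dots,p_{K-1})\in\mathbb Z_+^K$ decreases lexicographically, which can happen only finitely often. □

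## 5 Some limitations of the bound

We now justify the three qualifications of Section 1. The one on the last iteration is immediate: if $\epsilon=\epsilon_0$, then $N(\epsilon)=0$ although one MILP must be solved.

For the other two, call *minimal padding* any procedure that starts from the pieces containing $x_i^*$ and adds neighbors one at a time, only while the block is shorter than $\delta$. This is the enlargement described in Section 4.4 of the source, which does not say on which side neighbors are added.

**Proposition 4.** *For either tightening rule, the following hold with continuous piecewise linear functions.*

*(a) For every integer $m\ge1$, there is an instance with $n=1$, $f_1>0$ and $N(\epsilon)=2$ on which some run with minimal padding refines at least $m+1$ times.*

*(b) There is an instance with $n=1$, $f_1>0$ and $N(\epsilon)=2$ on which every minimal padding procedure has a run that refines at least three times.*

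*(c) There is an instance with $f_1>0>f_2$ on which the method never stops, however blocks are chosen.*

*Proof.* A *tooth* is the piecewise linear interpolant of the values $6,2,2,8,6$ at five equally spaced points $t_0<\dots<t_4$. Let $f_1$ consist of teeth placed end to end, let $X$ be the whole box, and let $\epsilon_0=1/2$. We claim that the initial relaxation has the following two pieces on each tooth.

| | $t_0$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ |
|---|---|---|---|---|---|
| $f_1$ | 6 | 2 | 2 | 8 | 6 |
| $f_1/2$ | 3 | 1 | 1 | 4 | 3 |
| left piece | 3 | 2 | 1 | | |
| right piece | | | 2 | 4 | 6 |

Both pieces satisfy (3). Any piece covering $[t_0,t_2]$ has $g(t_0)\ge3$, $g(t_1)\le2$ and $g(t_2)\ge1$, and since $g$ is affine all three are equalities. Likewise, on $[t_2,t_4]$ the conditions $g(t_2)\le2$, $g(t_3)\ge4$ and $g(t_4)\le6$ force equality. Neither piece can be extended: the left one falls below $f_1/2$ just after $t_2$, and the right one rises above $f_1$ at the start of the next tooth. This proves the claim.

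For (a) and (b), let $\epsilon=1/4$, so that $K=1$. Every refined piece is at least $\frac34\min f_1=\frac32$. Hence, as long as an initial left piece survives, the minimizers in Step 1 are exactly the right endpoints of the surviving left pieces. At such a point $z=2$ and $z^l=1$, so the method refines.

(a) Place $2m$ teeth of length $4$ on $[0,8m]$ and let $\delta=4m$. Always take the leftmost minimizer, and pad to the left whenever possible. The first block spans $[0,4m]$. While untouched teeth remain, each later block consists of the first of them and some pieces to its left. The remaining $m$ teeth therefore take $m$ further refinements.

(b) Place teeth on $[0,4]$, $[4,12]$ and $[12,16]$, and let $\delta=8$. First take $x^*=8$. Its two pieces already have total length $\delta$, so the block spans $[4,12]$. Next take $x^*=2$. Since $12$ is still a breakpoint, the block stays within $[0,12]$. Then $x^*=14$ causes a third refinement.

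(c) Let $f_1$ be one tooth on $[0,4]$, let $f_2=-2$ on $[0,4]$, and let $\epsilon=\epsilon_0=1/2$. Then $x_1^*=2$, $z(x^*)=0$ and $z^l(x^*)\le-1$, so the test in Step 2 fails. By (3), no index satisfies (4), and the relaxation never changes. □

Part (a) shows that, for arbitrary blocks, no bound in terms of $\epsilon$, $\epsilon_0$ and the $m_i$ exists. It also locates the gap in the original argument. Among many blocks of length at least $\delta$, some must overlap, but they may overlap only where the relaxation is already accurate enough. The cell rule ensures that each halving we count takes place where the tolerance still exceeds $\epsilon$.

## 6 Concluding remarks

For functions of a common sign and blocks that follow the cell rule, the bound of Contardo and Ngueveu says that each of $M$ numbers can be halved at most $K$ times before it drops to $\epsilon$. An implementation can enforce the rule by refining all pieces within distance $\delta$ of the current solution. With other blocks, the method still converges for such functions but may exceed the bound. Our examples concern the worst case only, and we have not measured how the cell rule affects the size of the MILPs in practice.
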